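# How Far Can Dispersed Eigenvalues Shorten the Plateau? Lower Bounds and a Resonant Learning Rate for Two Hidden Units and Small Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshida and Okada observed numerically that small input eigenvalues make the plateau of a soft committee machine long and low, and that dispersed eigenvalues shorten it. We ask how large these effects can be. We study on-line SGD with two error-function units, an orthogonal teacher and Gaussian inputs of dimension $N\to\infty$. The covariance has finitely many distinct positive eigenvalues, with small mean $\mu_1$ and second moment $\mu_2$.

For fixed learning-rate schedules bounded away from the stability threshold, the shortest plateau takes about $N\log N/\mu_2$ examples. For white inputs, no adaptive rate in a fixed positive range does better, unless the weights first grow very large. For every non-white spectral shape, however, a slight oscillation of the rate just above the threshold ends the plateau within $\mu_1^{-2+c_*}N\log N$ examples, where $c_*>0$ depends on the shape. Thus arbitrarily weak dispersion can give an unbounded gain as $\mu_1\to0$.

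## 1 Introduction

### 1.1 Plateaus and input statistics

The loss of a two-layer network can stall for a long time before its hidden units specialize. Yoshida and Okada [1] derived order parameter equations for general input covariance and solved them numerically for two hidden units. They found that the plateau length grows faster than $1/\mu_1$ as the mean eigenvalue $\mu_1$ decreases, that its height falls at the same time, and that a larger second moment $\mu_2$ shortens it.

### 1.2 How much can dispersion help?

Those computations keep the learning rate constant. To find out what the data really permit, we let it vary. We use the two-unit model with an orthogonal teacher and Gaussian inputs, fix the shape of a finite positive spectrum, take $\mu_1$ small, and then let $N\to\infty$. Time is the number of examples divided by $N$. The linearized network loses stability at the rate $\eta_c=\pi/(2\mu_1)$. We prove the following for SGD itself.

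- **Stable rates (Theorem 1).** At a constant rate bounded away from $\eta_c$ from below, the plateau length is about $(\eta_c/\eta)\log N/\mu_2$. An integrated form holds for fixed schedules. Dispersion therefore gains exactly the factor $\mu_2/\mu_1^2$. At fixed $\eta$, shrinking the inputs leaves the area under the plateau asymptotically unchanged.
- **White inputs (Theorem 2).** The lower bound $\log N/\mu_1^2$ extends to adaptive and unstable rates in any fixed positive range, as long as the total squared weight norm stays below $\mu_1^{-1/2}$.
- **Dispersed inputs (Theorem 3).** With at least two distinct eigenvalues, an explicit cyclic schedule gives length at most $\mu_1^{-2+c_*}\log N$. It obeys the corresponding weight bound and uses no knowledge of the teacher.

The last result comes from a resonance. Just above $\eta_c$, SGD noise inflates the difference of the two student vectors to a size set by the rate. An oscillating rate makes this difference expand and contract. Its overlap with the teacher is amplified in the top eigenspace during expansion, and is sheltered in the bottom eigenspace during contraction. With a single eigenvalue, expansion and contraction cancel.

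### 1.3 Related works

The order parameter method is due to Saad and Solla [2] and Riegler and Biehl [3]. Goldt et al. [4] justified it on bounded time intervals. The $\log N$ law for plateaus was obtained heuristically by Biehl et al. [5]. Closest to Theorem 1 is Worschech and Rosenow [6], who linearized the equations of [1] at small learning rate and derived a spectrum-dependent escape time. The role of dispersion in Theorem 1 is a rigorous, finite-rate form of the effect found in [1, 6]. For single-index targets, $N\log N$ escape times are studied in [7, 8], and our separation of drift from martingale noise is standard there.

Saad and Rattray [9] computed optimal rates for white inputs by a variational method. Oymak [10] proved that occasional very large steps accelerate gradient descent on convex problems with a bimodal Hessian. Our rate varies only by a vanishing fraction while it oscillates, and it acts through the noise. The restoring force above threshold resembles self-stabilization [11]. The amplification mechanism is known in ecology as dispersal-induced growth [12, 13]. We know of no earlier result that produces it in SGD, or that separates white from dispersed inputs as Theorems 2 and 3 do.

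## 2 Formulation

### 2.1 Student-teacher model

Let $g(x)=\mathrm{erf}(x/\sqrt2)$ and $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$. The student outputs $g(J_1\cdot\xi)+g(J_2\cdot\xi)$ and the teacher outputs $g(B_1\cdot\xi)+g(B_2\cdot\xi)$. The loss is half their squared difference, and $\varepsilon_g$ is its expectation.

A *shape* consists of numbers $0<\ell_1<\dots<\ell_d$ and $r_k>0$ with $\sum r_k=\sum r_k\ell_k=1$. The covariance has eigenvalue $\mu_1\ell_k$ with multiplicity $r_kN$ and eigenprojection $\Pi_k$. Put
$$\nu_k=r_k\ell_k,\qquad \kappa=\sum\nu_k\ell_k=\mu_2/\mu_1^2 .$$
We assume $B_i^T\Pi_kB_j=r_k\delta_{ij}$. These are the limiting values for a random teacher, so the teacher favours no eigenspace. The initial student entries are independent $\mathcal N(0,1/N)$.

Step $j$ of SGD uses a fresh example and step size $\eta_j/N$, and time is $\alpha=j/N$. Rates always lie in a compact subset of $(0,\infty)$ that may depend on $\mu_1$ but not on $N$. An *adaptive* rate may depend on the teacher and the whole past. A *schedule* is $\eta_j=\eta(j/N)$, where $\eta$ is deterministic and, apart from at most two jumps, Lipschitz uniformly in $N$.

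We will see that the plateau height at small rates is $h=\mu_1^3/(4\pi)$ to leading order. We define the plateau length as the exit time
$$\alpha_*=\inf\{\alpha:\varepsilon_g\le h/2\}.$$

"With high probability" (whp) refers to $N\to\infty$ at fixed $\mu_1$. We put $\beta=\mu_1/4$. Constants $C,c$ do not depend on $\mu_1$ or $N$. Constants $C_\beta,c_\beta$ may depend on $\mu_1$ and the rates, but not on $N$.

### 2.2 Order parameters

Define
$$U,V=\frac{J_1\pm J_2}{\sqrt2},\qquad A,B=\frac{B_1\pm B_2}{\sqrt2},\qquad \theta=\frac{2\eta}{\eta_c}.$$
Let $G^k$ be the Gram matrix of $(U,V,A,B)$ for the form $\Pi_k/r_k$. The fields $(u,v,a,b)=(U,V,A,B)\cdot\xi/\sqrt{\mu_1}$ are Gaussian with covariance $G=\sum\nu_kG^k$. Set
$$\phi(u,v)=\tfrac12[\chi(u+v)+\chi(u-v)],\qquad \chi(x)=\int_0^xe^{-\beta y^2}dy,\qquad \Delta=\phi(u,v)-\phi(a,b).$$
Then $\varepsilon_g=(4\mu_1/\pi)L$ with $L=\frac12\mathbb E\Delta^2$, and exit means $L\le\beta^2/2$. Note that $|\nabla\phi|\le1$.

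A prime denotes differentiation in $s=\int\theta\,d\alpha$. The equations of [1], written eigenspace by eigenspace, are
$$(G^k)'=\ell_k\,[-HG^k-G^kH^T+\theta W].\tag{1}$$
Here $H_{IY}=\mathbb E\,\partial_Y(\Delta\,\partial_I\phi)$ and $W_{II'}=\mathbb E[\Delta^2\partial_I\phi\,\partial_{I'}\phi]$ for $I,I'\in\{U,V\}$ and $Y\in\{U,V,A,B\}$. Derivatives are in the corresponding fields, and all other entries are zero.

We name the entries as follows:
$$\sigma_k=G^k_{UU},\quad\rho_k=G^k_{UA},\quad n_k=\sigma_k-\rho_k^2,\quad q_k=G^k_{VV},\quad m_k=G^k_{VB},$$
$$p_k=G^k_{VA},\qquad x_k=G^k_{UB},\qquad y_k=G^k_{UV}-p_k .$$
A symbol without its index is the $\nu$-average, and a bold symbol is the vector over $k$. The *cross block* is $X=(\mathbf p,\mathbf x,\mathbf y)$. In the notation $Q_{ii}=J_i^T\Sigma J_i$ of [1], we have $Q_{11}+Q_{22}=\mu_1(\sigma+q)$.

**Proposition 1.** *Let $\tau=N^{-1/2}\log N$. Stop SGD at time $C_\beta\log N$, or when $\operatorname{tr}G$ exceeds a given constant. Whp, its matrices $G^k$ stay within $C_\beta\tau$ of Lipschitz, positive semidefinite paths that have identity teacher block and satisfy (1) up to an additive error $C_\beta\tau$.*

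From now on $G^k$ denotes these paths. Propositions 1–4 are proved in the Supplementary Material.

Replacing $(u,v)$ by $(u-xb,v-mb)$ makes $b$ independent of the other fields, and changes $\|\Delta\|_2$ by at most $|x|+|m|$. Also $\mathbb E\operatorname{Var}(\phi(a,b)\mid a)\ge2\beta^2(1-C\beta)$, by expanding $\phi$ to first order in $\beta$. Hence, for small $\beta$,
$$|x|+|m|\ge\beta/3\quad\text{at exit.}\tag{2}$$

## 3 Derivation of the slow dynamics

### 3.1 Reduced equations

Fix $\bar\theta\in[1,2)$. Put $s_0=\beta^{-1/2}$, $\iota=\beta^{1/5}$ and $R=\beta^{-c_0}$. Except in Section 4.2, $O(\beta^j)$ means a quantity bounded by $CR^{C'}\beta^j$, with $C'$ absolute. Only finitely many such exponents occur, and we choose $c_0>0$ so that every $R^{C'}\le\beta^{-1/20}$. Thus $O(\beta^{1/2})$ is much smaller than $\iota^2$.

Assume $\theta\le\bar\theta$ on $[0,s_0]$ and $\theta\le3$ afterwards. A path is *regular* as long as
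$$\sigma,q\le R,\qquad |X|\le N^{-1/3},\qquad\text{and}\qquad z:=\frac n{2\beta}\le R\ \text{ for }s\ge s_0 .$$
A dot denotes differentiation in the slow time $t=4\beta^2s$. Define
$$\gamma=-\frac{H_{VV}}{4\beta^2},\qquad F=1+q^2-2m^2,\qquad \mathcal E=\mathbb E(u-a)^2\ge n .$$

**Proposition 2.** *For small $\beta$ and large $N$, a regular path satisfies the following.*

*(a) We have $q_k'=O(\beta)$. On any interval $[s_1,s]$ where $\theta\le\bar\theta$, we have $\mathcal E(s)\le Ce^{-c(s-s_1)}\mathcal E(s_1)+O(\beta^2)$.*

*(b) For $s\ge s_0$, we have $\rho_k=1+\beta(q-1)+O(\beta^2)$ and*
$$\gamma=z-q+O(\beta^{1/2}),\qquad \dot q_k=2\ell_k(\gamma q_k+mm_k)+O(\beta^{1/2}),\tag{3}$$
$$\big|\dot m_k-\ell_k\big(\gamma m_k+(1+O(\beta))m\big)\big|\le C_\beta\tau,\tag{4}$$
$$n_k'/\ell_k=-2[1-2\beta(1+q)]n_k+\theta[1-4\beta(1+q)]n+2\theta\beta^2F+O(\beta^{5/2}).\tag{5}$$

*(c) If $\theta\le\bar\theta$ on $[s-s_0,s]$, then at time $s$ we have $z=O(\beta)$ and $L\le C\beta^2F+O(\beta^{5/2})$. If $\theta$ is also constant there, then $L=2\beta^2F/(2-\theta)+O(\beta^{5/2})$.*

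Regularity must last for a time of order $\log N$, so we also need to control the cross block. For vectors over $k$ we use the inner product with weights $r_k$.

**Proposition 3.** *On a regular path, for $s\ge s_0$, there is a function $Z\ge0$ such that $c_\beta|X|\le|\mathbf p|+Z\le C_\beta|X|$ and*
$$\dot p_k=\ell_k(\gamma p_k-qp)+f_k,\qquad \dot Z+|\mathbf f|/\iota\le\iota|\mathbf p|+C_\beta\tau.\tag{6}$$

### 3.2 Breaking of the symmetry

The *reference solution* is the exact solution of (1) from $G^k=I$. By symmetry it has $X=0$ and $\mathbf m=0$, so it never exits.

**Proposition 4.** *Consider a schedule independent of $N$ whose reference solution is regular for all time. Suppose that the linearization of the $\mathbf m$-equation along it has a solution that is positive for $s\ge s_0$ and has size at least $c_\beta e^{c_\beta t}$. Let $t_1$ be deterministic with $|t_1-\sqrt{\log N}|\le C_\beta$. Then whp the path is within $N^{-1/2+o(1)}$ of the reference solution up to $t_1$, and all $m_k(t_1)$ have the same sign and modulus at least $\tau\log N$.*

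Exchanging the students if necessary, we take this sign to be positive. While $m\ge\tau\sqrt{\log N}$, equation (4) reads
$$\dot m_k=\ell_k(\gamma m_k+b_km),\qquad|b_k-1|\le\iota.\tag{7}$$
This system preserves positivity. The linearization along the reference solution has the same form. Our lower bounds will always give $m(t)\ge c_\beta m(t_1)$, so (7) remains valid after $t_1$.

## 4 Analysis of the plateau length

### 4.1 Case of stable learning rates

**Theorem 1.** *Fix a shape and $\delta\in(0,\frac12)$, and let $\mu_1$ be sufficiently small. For every schedule independent of $N$ with $\eta\le(1-\delta)\eta_c$, whp*
$$\int_0^{\alpha_*}\frac{\eta(\alpha)}{\eta_c}\,d\alpha=(1\pm\delta)\frac{\log N}{\mu_2}.$$
*If $\eta$ is constant, then whp also*
$$\int_0^{\alpha_*}\varepsilon_g\,d\alpha=(1\pm\delta)\,\frac{\mu_1^2}{\mu_2}\cdot\frac{\log N}{8\eta(1-\eta/\eta_c)}.$$

At fixed $\eta$ and shape, the length therefore scales as $\mu_1^{-3}$ and the mean height as $\mu_1^3$. The main step will be needed again in Section 4.3.

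**Proposition 5.** *Let a path be regular up to a slow time $t_1$, with $q(t_1)\le R/2$ and $|X(t_1)|\le N^{-0.39}$. Suppose that $\theta\le\bar\theta$ from slow time $t_1-4\beta^2s_0\ge0$ onwards. Until exit or time $t_1+\log N$, the path stays regular, $\gamma\le\iota$, $q\le\max(q(t_1),C)$, and*
$$\int_{t_1}^tq\le C\iota^{1/3}(t-t_1)+C_\beta.\tag{8}$$
*Every positive solution of (7) satisfies*
$$m(t)\ge c_\beta\,m(t_1)\,e^{(\kappa-C\iota^{1/3})(t-t_1)}.\tag{9}$$
*For the reference solution these statements hold for all $t\ge t_1$.*

**Proof.** By Proposition 2, $z=O(\beta)$, $\sigma=1+O(\beta)$ and $\gamma=-q+O(\beta^{1/2})$. Since $m_k^2\le q_k$, equation (3) gives $\dot q\le-2\ell_1q^2+Cq+\iota$, which bounds $q$. In (6), the term $-\ell_kqp$ does not increase $|\mathbf p|$. Therefore
$$\frac d{dt}(|\mathbf p|+Z)\le C\iota|\mathbf p|+C_\beta\tau .$$
This gives $|X|\le C_\beta N^{-0.39+C\iota}$, so regularity persists.

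By (3) and (4),
$$\dot F\le-4\sum\nu_k\ell_k(q^2q_k-2qmm_k+m^2)+\iota\le-4\ell_1\mathcal D+\iota,$$
where $\mathcal D=q^2(q-m^2)+m^2(1-q)^2$. The second inequality holds because each summand is nonnegative.

Before exit, Proposition 2(c) gives $F\ge c$. If $q\le3/4$ or $q\ge2$, then $(1-q)^2\ge q^2/9$, so $\mathcal D\ge q^3/9$. In between, $\mathcal D$ vanishes only where $F=0$. By compactness, $\mathcal D\ge cq^3$ in all cases. Hence $\int q^3\le C\iota(t-t_1)+C_\beta$, and (8) follows from $q\le\iota^{1/3}+\iota^{-2/3}q^3$. Finally, (7) gives $\dot m/m\ge\kappa(1-\iota)-\ell_d(q+\iota)$, which proves (9). ∎

**Proof of Theorem 1.** Take $\bar\theta=2(1-\delta)$. By Proposition 2(a), the reference solution is regular up to $s_0$, with $q$ close to $1$. Proposition 5 then verifies the hypotheses of Proposition 4. Apply Proposition 5 to the SGD path from $t_1=\sqrt{\log N}$.

Since $m\le\sqrt q\le C$, (9) forces exit by slow time $(1+C\iota^{1/3})\log N/(2\kappa)$. Conversely, (4) and $\gamma\le\iota$ give
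$$\sum\nu_k|m_k|\le N^{-1/2+o(1)}e^{(\kappa+C\iota)t}.$$
By (2), exit needs slow time at least $(1-C\iota)\log N/(2\kappa)$. The first claim follows because $t=\frac12\mu_1^2\int\eta/\eta_c\,d\alpha$.

For the second claim, $|F-1|\le q^2+2q\le Cq$. By (8), the time average of $F$ is $1\pm C\iota^{1/3}$. Proposition 2(c) now gives the mean loss $(1\pm C\iota^{1/3})h/(1-\eta/\eta_c)$. ∎

### 4.2 Case of scalar covariance and adaptive rates

**Theorem 2.** *Fix $\delta>0$ and let $\Sigma=\mu_1I$ with $\mu_1$ sufficiently small. For any adaptive rates in a fixed compact subset of $(0,\infty)$, whp either $Q_{11}+Q_{22}$ exceeds $\sqrt{\mu_1}$ by time $\alpha_*$, or*
$$\alpha_*\ge(1-\delta)\frac{\log N}{\mu_1^2}.$$

The sum $Q_{11}+Q_{22}$ starts near $2\mu_1$, which is also the teacher's value. The constant in the bound is sharp by Theorem 1.

**Proof.** Put $\bar R=\mu_1^{-1/2}$. Suppose that $\alpha_*\le\log N/\mu_1^2$ and that the weight bound holds until exit. Then $\sigma+q\le2\bar R$ up to the exit time $s_*\le C_\beta\log N$. In this proof, $O(\cdot)$ has absolute constants. Note that $\beta\bar R^{3/2}\le\iota$.

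*Step 1: growth of the overlaps.* Let $H_0$ be the symmetric $2\times2$ student block of $H$. The bounds $|\phi_u-1|+|\phi_v|\le C\beta(u^2+v^2)$ and $|\nabla^2\phi|\le C\beta(|u|+|v|)$ give
$$H_0=\mathrm{diag}(1,0)+O(\beta\bar R),\qquad H_{UA}=-1+O(\beta\bar R).$$
Hence $\rho'=1-\rho+O(\iota)$, so $\rho=1-e^{-s}+O(\iota)$.

For a centred Gaussian pair with covariance $\mathsf C$, we have $\mathbb E\chi'(j_1)\chi'(j_2)=\det(I+2\beta\mathsf C)^{-1/2}$. Apply this to $j_1=u\pm v$ and $j_2=a\pm b$. Up to the error $C_\beta\tau$, it gives $(x,m)'=-H_0(x,m)+f$, where
$$f=4\beta^2(\rho x+pm,\ \rho m+px)+O(\beta^2\iota)(|x|+|m|).$$

Let $\Psi(s,r)$ be the transition matrix generated by $-H_0$, and write $\Psi(s,0)(0,1)^T=Y(s)(\zeta(s),1)^T$. Then
$$\zeta'=-(H_{UU}-H_{VV})\zeta-H_{UV}+H_{UV}\zeta^2,\qquad Y'/Y=-H_{VV}-H_{UV}\zeta .$$
Thus $Y>0$, and both $\zeta$ and $Y'/Y$ are $O(\beta\bar R)$. For $w=x-\zeta m$ we obtain
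$$m'=(Y'/Y)m-H_{UV}w+f_2,\qquad w'=-(H_{UU}-\zeta H_{UV})w+f_1-\zeta f_2 .$$
Set $M=|m|+C_1\beta\bar R|w|$ with $C_1$ large. The damping of $w$ absorbs every other term proportional to $|w|$, so
$$M'\le\big[Y'/Y+4\beta^2(1+C\iota)\big]M+C_\beta\tau.\tag{10}$$
The same calculation with $f=0$ shows that $\|\Psi(s,r)\|$ is within a factor $C_\beta$ of $Y(s)/Y(r)$.

*Step 2: $Y(s)/Y(r)\le N^{o(1)}$ for $r\le s\le s_*$.* Let $P$ be the Gram matrix of the parts of $U,V$ orthogonal to $A,B$. Up to the error $C_\beta\tau$,
$$P'=-H_0P-PH_0+\theta W.\tag{11}$$
Fix a small $q_0>0$, and call a time *good* if $q\ge q_0$. Time $0$ is good.

We claim that $P\succeq c'I$ at good times, with $c'>0$ independent of $N$. For $s\le1$ this follows from (11) and $P(0)\approx I$. For $s\ge1/2$ we have $\sigma\ge\rho^2\ge1/10$, and $L\ge\beta^2/3$ before exit. The student block of $W$ is positive definite whenever $\sigma,q,L>0$. Otherwise, analyticity would make $\chi'(u+v)$ and $\chi'(u-v)$ proportional, forcing $uv\equiv0$. By compactness, $W$ is uniformly positive on an interval of fixed length before each good time $s\ge1$. Now (11) proves the claim.

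At $V=0$ we have $H_{UV}=0$ and $\phi_{vv}=-2\beta u\phi_u$. There,
$$H_{VV}=-2\beta\,\mathbb E[\Delta\phi_uu]=\beta(\sigma'-\theta W_{UU}).$$
By Lipschitz continuity, in general $Y'/Y\ge-\beta\sigma'-C_\beta(\sqrt q+\tau)$. If $r'$ is the last good time at or before $r$, it follows that $Y(r)\ge c_\beta N^{-\omega}Y(r')$, where $\omega=C_\beta\sqrt{q_0}$.

Fix $s$, and let $r$ attain $Y_*=\max_{r\le s}Y(s)/Y(r)$. Integrating (11) from the corresponding $r'$ gives
$$2\bar R\ge\operatorname{tr}P(s)\ge\big(c_\beta c'N^{-2\omega}-C_\beta\tau\log N\big)Y_*^2 .$$
Since $q_0$ is arbitrarily small, Step 2 follows. Together with (10), (2) and $M(0)\le C_\beta\tau$, it yields
$$4\beta^2s_*\ge\tfrac12(1-C\iota)\log N.\tag{12}$$

*Step 3: the mean rate cannot exceed the threshold.* By (1), up to the error $C_\beta\tau$,
$$L'=-\operatorname{tr}(HGH^T)+\tfrac\theta2\operatorname{tr}(H_0W).$$
By Gaussian integration by parts, the first trace is the squared norm of the projection of $\Delta\nabla\phi$ onto linear functions. It is therefore at most $\operatorname{tr}W\le2L$.

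Next, $\phi_u^2\ge1-2\beta(u^2+v^2)$ and $\Delta^2\le C/\beta$. The event $u^2+v^2>\bar R\log^2\beta$ has probability smaller than any power of $\beta$. As $L\ge\beta^2/3$, we get $W_{UU}\ge2(1-C\iota)L$, and then $\operatorname{tr}(H_0W)\ge2(1-C\iota)L$. Therefore
$$(\log L)'\ge-2-\iota+(1-C\iota)\theta .$$
Since $L$ is bounded, $\int_0^{s_*}\theta\,ds\le2(1+C\iota)s_*+C_\beta$. Cauchy–Schwarz and (12) now give
$$\alpha_*=\int_0^{s_*}\frac{ds}\theta\ge\frac{s_*^2}{\int\theta\,ds}\ge(1-C\iota)\frac{\log N}{16\beta^2}.\qquad∎$$

### 4.3 Case of dispersed covariance and a cyclic rate

**Theorem 3.** *For every shape with $d\ge2$ there is $c_*>0$ with the following property. For all sufficiently small $\mu_1$, there is a schedule with $\eta_c/2\le\eta\le(1+\sqrt{\mu_1})\eta_c$, depending only on the spectrum and $N$, such that whp*
$$\alpha_*\le\mu_1^{-2+c_*}\log N,\qquad\text{and}\qquad Q_{11}+Q_{22}\le\sqrt{\mu_1}\ \text{ until exit.}$$

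**The schedule.** Put
$$S=\mu_1^{-c_*},\quad D=\frac{6\ell_d\log S}{\ell_d-\ell_1},\quad K=\frac{12DS}{\ell_1},\quad \Gamma=e^{4\ell_dK/S},\quad\Omega_0=(K\Gamma)^4 .$$
These quantities and $e^D$ are bounded by powers of $S$ that depend only on the shape. Choose $c_*$ so small that $K\Omega_0e^D\le R^{1/2}$. The schedule has three stages.

1. Use $\theta=1$ for $s\le s_0$.
2. Use $\theta=2+\beta(4+2\Omega(t))$. First let $\Omega$ rise from $1/2$ to $\Omega_0$ with slope $\ell_1$. Then run $\lceil\frac1{10}\log N\rceil$ periods of slow length $1/S$. In the four quarters of a period, $\log(\Omega/\Omega_0)$ equals $0$, rises linearly to $D$, equals $D$, and returns linearly to $0$.
3. Use $\theta=1$ afterwards.

The relation $d\alpha=ds/\theta$ makes this a deterministic function of $\alpha$. For the reference solution, we continue the periods forever.

**Proof.** Take $\bar\theta=1$. Outside exponents of $N$, $o(1)$ refers to $\beta\to0$. We argue up to the first failure of regularity or of the bounds in Step 1, and show that no failure occurs.

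*Step 1: $q$ follows $\Omega$.* We claim that $\Omega\le q\le\Omega+K$ during the initial rise, and that $|q-\Omega|\le K$ during the periods. While these bounds hold, $2q-\Omega\ge2q/3\ge1/3$.

In stage 2, equation (5) gives $n_k'=-2\ell_k(n_k-n)+O(\beta^2)$. This linear operator is self-adjoint and negative semidefinite for the weights $r_k$, and its kernel consists of the constants. Initially $n_k=O(\beta^2)$, so $n_k-n=O(\beta^2)$ throughout. Hence $\bar z=\sum r_kn_k/(2\beta)$ equals $z+O(\beta)$. Summing (5) with weights $\nu_k$ gives
$$\bar z'=2\beta\big[F-(2q-\Omega)\bar z+O(\beta^{1/2})\big].$$
The ratio $F/(2q-\Omega)$ has $s$-derivative $O(\beta^2)$. So $\bar z$ tracks it within $O(\beta^{1/2})$ after a transient of slow length $\beta^{1/2}$. During that transient, $z\le C$, $q=1+o(1)$ and $\Omega=\frac12+o(1)$. Afterwards (3) gives
$$\gamma=\frac{q(\Omega-q)+1-2m^2}{2q-\Omega}+O(\beta^{1/2}),\qquad|\gamma|\le2K.\tag{13}$$

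We check the three boundaries. We use $|mm_k|\le Cq$, and $|\dot\Omega|\le4DS\Omega$ during the periods.

- The initial rise has duration independent of $N$, so $m\to0$ there as $N\to\infty$. At $q=\Omega$, we get $\dot q\ge2\ell_1-o(1)>\dot\Omega$.
- At $q=\Omega+K$, we have $\gamma\le-K/3$, so $\dot q\le-(8DS-C)q<\dot\Omega$.
- At $q=\Omega-K$ during the periods, we have $\gamma\ge K-3$, so $\dot q\ge(24DS-C)q>\dot\Omega$.

This proves the claim. It also gives $\sigma\le2$ and $q,z\le R^{1/2}$. In particular, the reference solution is regular for all time.

Within a period, let $\Phi(t)$ be the integral of $\gamma$ from its start. For $t'\le t''$ in that period, (13) gives $e^{2\ell_d|\Phi(t'')-\Phi(t')|}\le\Gamma$, and (3) gives
$$q(t'')=\sum\nu_kq_k(t')e^{2\ell_k(\Phi(t'')-\Phi(t'))}+\mathrm{rem}.\tag{14}$$
If all $m_k\ge0$, then $\mathrm{rem}\ge-1$. Since $q=(1+o(1))\Omega$, it follows that
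$$\Phi(\text{end})\le o(1).\tag{15}$$

*Step 2: amplification.* Suppose first that $0\le m_k\le1$ for all $k$ throughout a period. Then $|\mathrm{rem}|\le C\Gamma=o(\Omega_0)$. By (14), $\Phi=o(1)$ on the first quarter and at the end. On the third quarter, $\Phi=\Phi_*+o(1)$ for some $\Phi_*\ge D/(2\ell_d)$.

Take a positive solution of (7) whose first component starts the period at $m_1^0$. Apply variation of constants, discarding positive terms.

- The first quarter transfers overlap to the top eigenspace, and ends with $m_d\ge cS^{-1}m_1^0$.
- After the expansion, $m_d\ge cS^{-1}e^{\ell_d\Phi_*}m_1^0$ throughout the third quarter.
- The third quarter transfers overlap back, and ends with $m_1\ge cS^{-2}e^{\ell_d\Phi_*}m_1^0$.
- The contraction multiplies $m_1$ by at least $ce^{-\ell_1\Phi_*}$.

By the choice of $D$,
$$m_1(\text{end})\ge cS^{-2}e^{(\ell_d-\ell_1)\Phi_*}m_1^0\ge cS\,m_1^0\ge e^6m_1^0 .$$
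This also applies to the linearization along the reference solution. So Proposition 4 applies, and we choose $t_1$ at the start of a period.

If instead some $m_k$ exceeds $1$ during a period, then $m\ge c_\beta$ throughout it, because $|\dot m/m|\le C_\beta$. Equation (7) then gives $m_1(\text{end})\ge c_\beta$. Thus in every period after $t_1$,
$$m_1(\text{end})\ge\min(e^6m_1^0,\ c_\beta),\tag{16}$$
and $m\ge c_\beta m_1^0$ inside the period.

*Step 3: the cross block stays small.* Let $\Lambda=\mathrm{diag}(\ell_k)$. Split $\mathbf p=\mathbf p_\parallel+\mathbf p_\perp$ along and orthogonally to the vector $(\ell_k)$. Let $\Lambda_*$ be the compression of $\Lambda$ to the orthogonal complement, so that its spectrum lies in $[\ell_1,\ell_d]$. Equation (6) becomes
$$\dot{\mathbf p}=\gamma\Lambda\mathbf p-\kappa q\,\mathbf p_\parallel+\mathbf f .$$
Within a period, set
$$\mathcal N=|e^{-\Phi\Lambda_*}\mathbf p_\perp|+\Omega_0^{-1/2}|\mathbf p_\parallel|+Z .$$
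Using (6), $|\gamma|\le2K$, $q\ge\Omega_0/2$ and $2\Gamma\le1/\iota$, we find
$$\dot{\mathcal N}\le\big(CK\Gamma-\tfrac12\Omega_0^{1/2}\big)|\mathbf p_\parallel|+\big(CK\Omega_0^{-1/2}+\iota\big)|\mathbf p_\perp|+C_\beta\tau\le\mathcal N+C_\beta\tau .$$
By (15), resetting $\Phi$ at the end of the period costs a factor of at most $1+o(1)$. So one period multiplies $\mathcal N$ by at most $e$ and adds at most $C_\beta\tau$. Hence $|X|\le N^{-2/5+o(1)}$ throughout stage 2, and regularity persists.

*Step 4: exit.* By (16), stage 2 ends with $m_1\ge\min(N^{1/10-o(1)},c_\beta)=c_\beta$. Consider the first $s_0$ units of stage 3. There Proposition 2(a) gives $z\le CR^{1/2}$ and changes $q$ by $o(1)$. We still have $|X|\le N^{-0.39}$ by (6), and $m\ge c_\beta$ by (7). Proposition 5 now applies. Since $m\le\sqrt R$, (9) forces exit within a further time $C_\beta$.

Each period lasts at most $1/(8\beta^2S)$ in $\alpha$. Therefore
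$$\alpha_*\le\frac{\log N}{5\mu_1^2S}+C_\beta .$$
Finally, $Q_{11}+Q_{22}\le3\mu_1R\le\sqrt{\mu_1}$ and $\eta/\eta_c\le1+\beta(2+R)\le1+\sqrt{\mu_1}$. ∎

## 5 Conclusion

For two hidden units and small Gaussian inputs, the benefit of dispersion at stable rates is the factor $\mu_2/\mu_1^2$. A cyclic rate turns any dispersion into a gain by a power of $\mu_1$. White inputs admit no such gain under the same weight bound.

Our exponent $c_*$ is small, and the proof needs very small $\mu_1$, so we claim no speed-up at practical scales. The optimal exponent remains open, as do the cases of wider networks and of white inputs without the weight bound.

# Supplementary Material

We use the Gaussian identity $d\,\mathbb Ef=\frac12\operatorname{tr}(\mathbb E\nabla^2f\,dG)$. It shows that our expectations are smooth in $G$, with derivatives bounded polynomially in $G$. If $f$ is odd under $(v,b)\mapsto-(v,b)$, then $\mathbb Ef=O(|X|)$. If $f$ is even, then $\mathbb Ef$ differs from its value at $X=0$ by $O(|X|^2)$.

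## A.1 Proof of Proposition 1

One step adds $-(\theta/N)\Delta\phi_u\,\xi/\sqrt{\mu_1}$ to $U$, and the same expression with $\phi_v$ to $V$. Gaussian integration by parts gives the terms containing $H$ in (1). The quadratic term gives $\theta W$, because $|\Pi_k\xi|^2/(\mu_1r_k)$ has mean $N\ell_k$ and standard deviation at most $C\sqrt N$.

Since $\Delta$ and $\nabla\phi$ are bounded, the error in the conditional mean is at most $C_\beta N^{-3/2}$ per step. The conditional variance is at most $C_\beta N^{-2}$. Over $C_\beta N\log N$ steps, Doob's inequality bounds the martingale part by $\tau$ whp.

Take the initial matrix plus the integrated drift, and add $C_\beta\tau$ to its two student diagonal entries. By the Schur complement, this path is positive semidefinite. The drift is Lipschitz on bounded sets, so the path satisfies (1) with the stated error. ∎

## A.2 Proof of Proposition 2

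Write
$$\phi=u-\beta\psi+\beta^2\omega,\qquad\psi=u^3/3+uv^2 .$$
Every derivative of $\omega$ is polynomially bounded, uniformly in $\beta\le1$. Except in (4), errors that vanish as $N\to\infty$ are absorbed in the displayed remainders. We may therefore compute at $X=0$.

*(a)* The expansion gives $H_{UU}=1+O(\beta)$ and $H_{UA}=-1+O(\beta)$. All other entries of $H$ are $O(\beta)$. Also $W_{VV}=O(\beta^2)$ and $W_{UU}\le(\sqrt{\mathcal E}+O(\beta))^2$. Thus $q_k'$ and $m_k'$ are $O(\beta)$. With $\mathcal E_k=\sigma_k-2\rho_k+1$,
$$\Big(\sum r_k\mathcal E_k\Big)'\le-(2-\bar\theta)\mathcal E+O(\beta\sqrt{\mathcal E}+\beta^2),$$
which proves (a).

*(b)* From time $s_0/3$ onwards, $n=O(\beta)$ and $\rho_k=1+O(\beta)$. This follows from (a), regularity, and $\rho_k'=-\ell_k(H_{UU}\rho_k+H_{UA})$. Expanding one order further gives
$$H_{UU}=1-2\beta(1+q)+O(\beta^2),\qquad H_{UA}=-1+\beta(3+q)+O(\beta^2).\tag{17}$$
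As $q'=O(\beta)$, we obtain $\rho_k=1+\beta(q-1)+O(\beta^2)$ from time $2s_0/3$ onwards.

Write $u=\rho a+\tilde u$. Then $\tilde u$ is independent of $(a,v,b)$ and has variance $n+O(\beta^4)$. Put $\Delta_1=-a(v^2-b^2-q+1)$, so that $\mathbb E\Delta_1^2=2F$ and $\mathbb E[a\Delta_1]=0$. In $L^4$,
$$\Delta=\tilde u[1-\beta(a^2+v^2)]+\beta\Delta_1+O(\beta^2),$$
$$\Delta\phi_u=\tilde u[1-2\beta(a^2+v^2)]+\beta\Delta_1+O(\beta^2).$$
Consequently,
$$L=\tfrac12n(1+O(\beta))+\beta^2F+O(\beta^{5/2}),\tag{18}$$
$$W_{UU}=n[1-4\beta(1+q)]+2\beta^2F+O(\beta^{5/2}),\qquad\mathbb E[\Delta u]=n+O(\beta^2).$$
Since $\phi_v=-2\beta uv+\beta^2\omega_v$, we also get $W_{VV}=O(\beta^3)$ and
$$H_{VV}=\mathbb E[\phi_v^2+\Delta\phi_{vv}]=4\beta^2q-2\beta n+O(\beta^{5/2}),$$
$$H_{VB}=-\mathbb E[\phi_v(u,v)\phi_v(a,b)]=-4\beta^2m(1+O(\beta)).$$
The last remainder has a factor $m$ because its integrand is odd in $b$.

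Substitution into (1) proves (3) and (5), where we use $n_k'=\ell_k(-2H_{UU}n_k+\theta W_{UU})$. The drift of $m_k$ is $-\ell_k(H_{VU}x_k+H_{VV}m_k+H_{VB})$. Restoring $X$ changes it by $O(|X|^2)\le C_\beta\tau$, which proves (4).

*(c)* On the last third of $[s-s_0,s]$, part (a) gives $n=O(\beta^2)$, and $F$ varies by $O(\beta^{1/2})$. There (5) becomes
$$n_k'/\ell_k=-2n_k+\theta n+2\theta\beta^2F(s)+O(\beta^{5/2}).$$
Its homogeneous part contracts at rate at least $(2-\bar\theta)\ell_1$. Hence $n\le C\beta^2F+O(\beta^{5/2})$. For constant $\theta$, we get $n=2\theta\beta^2F/(2-\theta)+O(\beta^{5/2})$. Now apply (18). ∎

## A.3 Proof of Proposition 3

We omit the additive errors $C_\beta\tau$. The expansion of $\phi$ and parity give
$$H_{UV}=-2\beta p+O(\beta|\mathbf y|+\beta^2|X|),\qquad H_{VA}=O(\beta|X|),\qquad H_{UB},\,W_{UV}=O(\beta^2|X|).$$
For $W_{UV}$ we used $\mathbb E[(u-a)^2uv]=\mathcal E(p+y)+2(\sigma-\rho)y=O(\beta|X|)$. Equations (1) and (17) then give
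$$p_k'=O(\beta|X|),\qquad x_k'=-\ell_kx_k+O(\beta|X|),$$
$$y_k'=-\ell_k[y_k+\beta(1-q)p_k-2\beta q_kp]+O(\beta|\mathbf y|+\beta^2|X|).$$
Call the bracket $w_k$. Then
$$w_k'=-\ell_kw_k+O(\beta|\mathbf w|+\beta^2|X|),\qquad y=w+\beta(3q-1)p.\tag{19}$$

The exact drift of $p_k$ is $-\ell_k(H_{VU}\rho_k+H_{VV}p_k+H_{VA})$. Replacing $\rho_k$ by $\rho$ costs $O(\beta^3|X|)$. Integration by parts and the expansion of $\phi$ give
$$H_{VU}\rho+H_{VV}p+H_{VA}=\mathbb E[\Delta\phi_va]=-2\beta I_1+2\beta^2I_2+\beta^2I_3+O(\beta^3|X|),$$
where
$$I_1=\mathbb E[(u-a)uva]=[n+2\beta(q-1)]p+y+O(\beta|\mathbf y|+\beta^2|X|),$$
$$I_2=\mathbb E[(\psi(u,v)-\psi(a,b))uva]=3(3q-1)p+O(\beta|X|+|\mathbf x|+|\mathbf y|),$$
$$I_3=\mathbb E[(u-a)a\,\omega_v]=O(\beta|X|+|\mathbf y|).$$
The first line follows from Wick's formula, which gives $I_1=(\sigma-\rho)p+\rho y+(\rho-1)(p+y)$. For the second, compare the Wick polynomial with its value at $u=a$, which is $3(3q-1)p+6p^3$. For the third, integrate by parts in $u-a$ and use parity.

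Inserting (19) gives
$$\mathbb E[\Delta\phi_va]=(8\beta^2q-2\beta n)p+O(\beta|\mathbf w|+\beta^2|\mathbf x|+\beta^3|X|).$$
Subtracting $H_{VV}p$ leaves the main term $4\beta^2qp$. This is the first equation of (6), with
$$|\mathbf f|=O(\beta^{-1}|\mathbf w|+|\mathbf x|+\beta^{1/2}|X|).$$

Put $Z=\beta^{1/2}|\mathbf w|+\beta^{3/2}|\mathbf x|$. Then
$$\dot Z\le-\tfrac14\ell_1\big(\beta^{-3/2}|\mathbf w|+\beta^{-1/2}|\mathbf x|\big)+O\big(\beta^{-1/2}|\mathbf w|+\beta^{1/2}|X|\big).$$
After adding $|\mathbf f|/\iota$, the negative terms absorb all multiples of $|\mathbf w|$ and $|\mathbf x|$. What remains is at most $C\beta^{1/4}|\mathbf p|\le\iota|\mathbf p|$. ∎

## A.4 Proof of Proposition 4

By Proposition 1 and Gronwall's inequality, the distance to the reference solution up to $t_1$ is at most $\tau e^{C_\beta t_1}=N^{-1/2+o(1)}$.

The drift of $m_k$ is odd under $V\mapsto-V$ and under $B\mapsto-B$. Among the order parameters, only $\mathbf m$ has both parities, so its linearization is closed. Let $M(t,t')$ be the transition matrix of that linearization. For the actual SGD iterates,
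$$\mathbf m(t_1)=M(t_1,0)\mathbf m(0)+\sum_jM(t_1,t^{(j)})\,\mathbf d_j+\text{(error of size }N^{-1+o(1)}).\tag{20}$$
Here $\mathbf d_j$ is the martingale increment at step $j$, and $t^{(j)}$ is its slow time.

Let $\mathbf m^*$ be the positive growing solution. After $s_0$, the linearization has bounded coefficients, and its off-diagonal entries are bounded below by a positive constant. So the matrices $M(t+1,t)$ have entries in $[c_\beta,C_\beta]$, and the components of $\mathbf m^*$ are mutually comparable. The matrices
$$\mathrm{diag}(\mathbf m^*(t))^{-1}M(t,t')\,\mathrm{diag}(\mathbf m^*(t'))$$
are stochastic, and their entries are at least $c_\beta$ when $t-t'=1$. By Doeblin's contraction, their rows converge exponentially to a common probability vector as $t\to\infty$. Hence there are row vectors $\pi(t')$ such that, for every $k$,
$$\left|\frac{M(t,t')_{k,\cdot}}{m_k^*(t)}-\pi(t')\right|\le C_\beta e^{-c_\beta t},\qquad|\pi(t')|\le C_\beta e^{-c_\beta t'}.$$
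These bounds extend to times $t'$ before $s_0$ by multiplying by an invertible transition matrix. In particular, $\pi(0)\ne0$.

By (20) and the variance bound in A.1, for every $k$,
$$\frac{\sqrt N\,m_k(t_1)}{m_k^*(t_1)}=\sqrt N\,\pi(0)\mathbf m(0)+\sqrt N\sum_j\pi(t^{(j)})\mathbf d_j+o_P(1).$$
The two main terms do not depend on $k$. The first is a nondegenerate Gaussian, because the $\sqrt N\,m_k(0)$ are independent $\mathcal N(0,1/r_k)$.

For the second, the conditional covariance of $N\mathbf d_j$ is a continuous function of the rate and the order parameters, and the latter converge to their deterministic reference values. The fourth moments of $N\mathbf d_j$ are bounded, and $\pi$ decays exponentially. Apply the martingale central limit theorem conditionally on the initial weights. It gives a Gaussian limit, possibly zero, that is independent of the first term.

The limit of the sum therefore has no atom at zero. So whp the $m_k(t_1)$ share a sign and have modulus at least $N^{-1/2}e^{c_\beta\sqrt{\log N}}$. This is far larger than $\tau\log N$, so the conclusion also holds for the paths of Proposition 1. ∎
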